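\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ve}{\varepsilon}
\newcommand{\n}{\noindent}
\newcommand{\Div}{\mathrm{div}}
\newcommand{\Tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Discounted Stationary Mean-Field Games with Quadratic Control Cost: Monotonicity, Non-Uniqueness and the Role of the Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether Lasry--Lions monotonicity implies uniqueness for stationary mean field games with discounted cost, linear dynamics, constant noise and quadratic control cost. For local couplings $f(x)+g(m)$, with $g$ smooth and $g'>0$, the logarithm plays a special role. If $g$ is logarithmic, there is at most one solution (in a natural growth class), whatever the matrices and the discount. For every other $g$, including $g(m)=m$, and every positive discount, there is a game on the torus $\T^d$, $d\geq3$, with no drift, isotropic noise, a constant diagonal control cost and a smooth $f$, which has two smooth solutions. For nonlocal couplings on $\R^d$ and any fixed positive discount, we show that monotonicity implies uniqueness if and only if the matrices satisfy, in suitable linear coordinates, the symmetry and isotropy assumption used by Priuli.\\

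\n{\bf Key words:} mean field games, discounted cost, monotone couplings, non-uniqueness, singular limits.\\

\n{\bf AMS subject classifications:} 49N80, 91A16, 49N10, 35B32, 35B25
\end{abstract}

\section{Introduction}

Consider a large population of players whose states follow
\begin{equation}\label{eq:sde}
dX_t=(AX_t-\alpha_t)\,dt+\sigma\,dW_t
\end{equation}
with independent Brownian motions. Each player minimizes
\begin{equation}\label{eq:cost}
\E\left[\int_0^{+\infty}e^{-\ell t}\left(\frac{\alpha_t^TR\,\alpha_t}{2}+V[m](X_t)\right)dt\right],
\end{equation}
where $m$ is the invariant density of the population. With $\nu:=\sigma\sigma^T/2$, equilibria are described by the Hamilton--Jacobi--Bellman and Kolmogorov--Fokker--Planck equations
\begin{equation}\label{eq:mfg}
\left\{
\begin{array}{l}
-\Tr(\nu\D^2v)+\frac12\nabla v^TR^{-1}\nabla v-\nabla v^TAx+\ell v=V[m](x)\\[2pt]
-\Tr(\nu\D^2m)-\Div\big(m\,(R^{-1}\nabla v-Ax)\big)=0\\[2pt]
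\int_\Omega m\,dx=1\,,\qquad m>0\,.
\end{array}
\right.
\end{equation}
We work under the following standing assumption.
\begin{description}
\item{\bf (H)} $\ell>0$, and $\nu,R$ are constant, symmetric and positive definite. Either $\Omega=\R^d$ and $A$ is any $d\times d$ matrix, or $\Omega=\T^d=\R^d/\mathbb{Z}^d$ and $A=0$.
\end{description}
Priuli~\cite{Priuli} derived~\eqref{eq:mfg} on $\R^d$, for a quadratic coupling $V$, as the limit of exact Nash equilibria of $N$--person games. In order to handle the associated Riccati equations, he assumed
\begin{description}
\item{\bf (H3)} $A$ is symmetric, $R=r\,\Id_d$ and $\nu=k\,\Id_d$ for some $r,k>0$.
\end{description}
His uniqueness statement \cite[Theorem~3.2(b)]{Priuli} is referred to the monotonicity argument of Lasry and Lions~\cite{LL}. For ergodic costs, that argument needs no relation among $A$, $\nu$ and $R$. For~\eqref{eq:mfg}, however, it produces the additional term $\ell\int(v_1-v_2)(m_1-m_2)$, whose sign is not evident. This suggests our question: \emph{is {\bf (H3)} a technical convenience, or does uniqueness depend on it? In the latter case, which couplings can do without it?}

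Our main result, Theorem~\ref{thm:local}, concerns local couplings $V[m](x)=f(x)+g(m(x))$, with $g$ smooth and $g'>0$. If $g(s)=\kappa\log s+c$, uniqueness holds for all data satisfying {\bf (H)}, in the class of Definition~\ref{def:sol}. No other $g$ has this property. For instance, given $\ell>0$, there are $k,r_1,r_2,r_3>0$ and a smooth $f$ such that
$$
-k\Delta v+\sum_{i=1}^3\frac{(\partial_iv)^2}{2r_i}+\ell v=f(x)+m\,,\qquad
-k\Delta m-\sum_{i=1}^3\frac{\partial_i(m\,\partial_iv)}{r_i}=0
$$
has two smooth solutions on $\T^3$ with $m$ a probability density. The proof uses singular limits of the linearized system: the control becomes cheap in one direction and expensive in the other two, one of which carries a strong noise.

Then we fix the matrices and allow nonlocal couplings. Theorem~\ref{thm:nonlocal} shows that, on $\R^d$ and for each fixed $\ell>0$, all monotone couplings give uniqueness exactly when {\bf (H3)} holds after a linear change of variables.

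Linear--quadratic games with ergodic cost were solved in~\cite{Bardi,BP}. For the discounted stationary system on the torus, Cardaliaguet and Porretta~\cite{CP} proved uniqueness for smoothing monotone couplings and small discount. Cirant and Porretta~\cite{CiP} extended the small discount theory to local couplings. H\"ofer~\cite[Proposition~3.2]{Hofer} gives a proof for every discount when the Hamiltonian is $|p|^2/2$ and the noise is isotropic. We know of no earlier example of non-uniqueness for~\eqref{eq:mfg} with a monotone coupling. Section~\ref{sec:compare} contains further comparisons and the sources of our tools.

Section~\ref{sec:prelim} fixes the class of solutions and collects preliminary facts. The two theorems are stated in section~\ref{sec:disc}, and the singular limits behind the first one in section~\ref{sec:sing}. Their proofs are in section~\ref{sec:proofs}, and section~\ref{sec:open} closes with comments and open questions.

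\section{Notations and preliminaries}\label{sec:prelim}

We write $G:=R^{-1}$ and $|p|_M^2:=p^TMp$, and $\|\cdot\|$ is the $L^2$ norm. We fix a smooth $\zeta\colon\R\to[0,1]$ with $\zeta=1$ on $(-\infty,1]$, $\zeta'<0$ on $(1,2)$ and $\zeta=0$ on $[2,+\infty)$.

\subsection{Solutions and monotone couplings}

\begin{defn}\label{def:sol}
Let $\mathcal C$ be the space of $v\in C^2(\Omega)$ with $|\nabla v|^2+|\D^2v|\leq C(1+|x|^2)$ for some $C$. A probability density is \emph{admissible} if it is positive, of class $C^2$, and has finite second moment. A \emph{solution} of~\eqref{eq:mfg} is a classical solution with $v\in\mathcal C$ and $m$ admissible. A coupling $V$ is \emph{monotone} if $\int(V[m_1]-V[m_2])(m_1-m_2)\geq0$ for all admissible $m_1,m_2$ for which the integral converges absolutely.
\end{defn}

On $\T^d$ the growth conditions are void. Let $\F(v)$ be the left hand side of the first equation in~\eqref{eq:mfg}, and set
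$$
b_v:=Ax-G\nabla v\,,\qquad L_v:=\Tr(\nu\D^2)+b_v\cdot\nabla\,.
$$
The second equation reads $L_v^*m=0$. If it holds with $v\in\mathcal C$ and $m$ admissible, then
\begin{equation}\label{eq:inv}
\int (L_v\varphi)\,m=0\qquad\forall\,\varphi\in\mathcal C\,.
\end{equation}
On $\R^d$ this follows by testing with $\zeta(|x|/j)\varphi$ and using dominated convergence. For two such pairs $(v_i,m_i)$ and $w=v_1-v_2$, we have
\begin{equation}\label{eq:diff}
\F(v_1)-\F(v_2)=\ell w-L_{v_1}w-\tfrac12|\nabla w|_G^2=\ell w-L_{v_2}w+\tfrac12|\nabla w|_G^2\,,
\end{equation}
and~\eqref{eq:inv} gives the discounted form of the Lasry--Lions identity:
\begin{equation}\label{eq:LL}
\int\big(\F(v_1)-\F(v_2)\big)(m_1-m_2)=\ell\int w\,(m_1-m_2)-\frac12\int|\nabla w|_G^2\,(m_1+m_2)\,.
\end{equation}

\subsection{Invariant densities}

\begin{prop}\label{prop:liou}
Let $v\in\mathcal C$ and let $m$ be admissible with $L_v^*m=0$. Let $Z$ be empty, or a finite subset of $\Omega=\R^d$ with $d\geq2$. Then every positive $u\in C^2(\Omega\setminus Z)$ with $L_v^*u=0$ is a multiple of $m$.
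\end{prop}

\n{\bf Proof.} We have
\begin{equation}\label{eq:ratio}
L_v^*(m\varphi)=m\big(\Tr(\nu\D^2\varphi)+(2\nu\nabla\log m-b_v)\cdot\nabla\varphi\big)\,.
\end{equation}
With $h=u/m$, it follows that $L_v^*\big(m/(1+h)\big)=2m(1+h)^{-3}|\nabla h|_\nu^2$. Hence
\begin{equation}\label{eq:cut}
2\int\chi\,m\,(1+h)^{-3}|\nabla h|_\nu^2\leq\int m\,|L_v\chi|\qquad\forall\,\chi\in C_c^\infty(\Omega\setminus Z)\,.
\end{equation}
On $\T^d$ take $\chi=1$. On $\R^d$ take
$$
\chi_j=\zeta(|x|/j)\prod_{z\in Z}\zeta(-j^{-1}\log s_z)\,,\qquad s_z=|\nu^{-1/2}(x-z)|\,.
$$
For large $j$, the function $L_v\chi_j$ is uniformly bounded on $\{|x|\geq j\}$. On $\{e^{-2j}\leq s_z\leq e^{-j}\}$ it is $O\big((j^{-2}+(d-2)j^{-1})s_z^{-2}+j^{-1}s_z^{-1}\big)$, and elsewhere it vanishes. So the right hand side of~\eqref{eq:cut} tends to $0$, and $\nabla h=0$ on the connected set $\Omega\setminus Z$.~~$\diamond$

\subsection{Eigenvalues, bifurcation and embeddings}

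Throughout, ``simple'' means algebraically simple. We use four classical facts.
\begin{description}
\item{\it (F1)} If a compact operator on a real Banach space has a simple positive eigenvalue, so does every operator sufficiently close to it in norm~\cite[IV.3.5]{Kato}. (The perturbed eigenvalue is real because the spectrum is invariant under conjugation.)
\item{\it (F2)} Let $K_j,K$ be bounded operators on a Hilbert space, with $K$ compact. If $h_j\rightharpoonup h$ implies $K_jh_j\to Kh$ strongly, then $K_j\to K$ in norm.
\item{\it (F3)} Let $\mathcal E(\ell,\xi)$ be smooth near $(\ell_0,0)$, with $\xi$ and $\mathcal E$ in a Banach space. Assume $\mathcal E(\ell,0)=0$ and $\D_\xi\mathcal E(\ell,0)=\Id-\ell T$, with $T$ compact. If $1/\ell_0$ is a simple eigenvalue of $T$, every neighborhood of $(\ell_0,0)$ contains zeros of $\mathcal E$ with $\xi\neq0$~\cite{CR}.
\item{\it (F4)} Every smooth field of symmetric positive definite matrices on $\T^2$ equals $\sum_{j=1}^q\nabla u_j\nabla u_j^T$ for some $u_1,\ldots,u_q\in C^\infty(\T^2)$. This is Nash's isometric embedding theorem~\cite{Nash}.
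\end{description}

\section{Discounted problems with monotone couplings}\label{sec:disc}

We call $g$ \emph{logarithmic} if $g(s)=\kappa\log s+c$ with $\kappa>0$ and $c\in\R$.

\begin{thm}\label{thm:local}
Let $\ell>0$ and let $g\in C^\infty(0,+\infty)$ satisfy $g'>0$. Consider~\eqref{eq:mfg} with $V[m](x)=f(x)+g(m(x))$.
\begin{description}
\item{\it (a)} {\bf [Uniqueness]} If $g$ is logarithmic, there is at most one solution, for every $d\geq1$, every $f$ and all data satisfying {\bf (H)}.
\item{\it (b)} {\bf [Non-uniqueness]} If $g$ is not logarithmic and $d\geq3$, there exist $k>0$, a diagonal positive definite $R$ and $f\in C^\infty(\T^d)$ such that the system on $\T^d$ with $\nu=k\,\Id_d$ has two smooth solutions with different densities. One may instead require $R=r\,\Id_d$ and $\nu$ diagonal.
\end{description}
\end{thm}

Thus neither of the two isotropy requirements in {\bf (H3)} can be dropped. To state the second result, we introduce the condition
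\begin{description}
\item{\bf (H3$^*$)} $R^{-1}=\kappa\nu$ for some $\kappa>0$, and $RA$ is symmetric.
\end{description}
The change of variables $x\mapsto Sx$ turns $\nu R$ into $S\nu RS^{-1}$, and $R$, $RA$ into $S^{-T}RS^{-1}$, $S^{-T}RAS^{-1}$. So {\bf (H3$^*$)} is invariant, and with $S=R^{1/2}$ it becomes {\bf (H3)}. It therefore says exactly that {\bf (H3)} holds in some linear coordinates.

As in~\cite{Priuli}, we also consider $N$--person games in which each player sees the others through their invariant measures. A strategy here is a locally Lipschitz feedback of the player's own state, with linear growth, for which~\eqref{eq:sde} has an invariant probability measure $m^i$. The $i$--th player pays~\eqref{eq:cost} with $m=\frac1{N-1}\sum_{j\neq i}m^j$.

\begin{thm}\label{thm:nonlocal}
Fix data satisfying {\bf (H)}.
\begin{description}
\item{\it (a)} {\bf [Uniqueness]} If {\bf (H3$^*$)} holds, then~\eqref{eq:mfg} has at most one solution for every monotone coupling.
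\item{\it (b)} {\bf [Non-uniqueness]} Let $\Omega=\R^d$ and assume that {\bf (H3$^*$)} fails. Then there exist $\phi\in C_c^\infty(\R^d)$ and a smooth $f$, equal to a positive definite quadratic form outside a compact set, such that~\eqref{eq:mfg} with the monotone coupling
\begin{equation}\label{eq:rank1}
V[m](x)=f(x)+\phi(x)\int\phi\,dm
\end{equation}
has two smooth solutions with different densities. For every $N\geq2$, the corresponding feedbacks $R^{-1}\nabla v$ are two symmetric Nash equilibria, for all initial positions.
\end{description}
\end{thm}

\begin{rem}
Without {\bf (H3)}, uniqueness can fail even for the quadratic couplings of~\cite{Priuli}. Take $d=2$, $\nu=R=\Id_2$, $\ell=4$ and $V[m](x)=x^TQx+x^TB\int\xi\,dm(\xi)$, with
$$
A=\begin{pmatrix}0&4\\0&0\end{pmatrix},\qquad
Q=\begin{pmatrix}5/2&-2\\-2&5/2\end{pmatrix},\qquad
B=\begin{pmatrix}15&-20\\-20&27\end{pmatrix}.
$$
Both $Q$ and $B$ are positive definite, so $V$ is monotone. Substitution shows that, for every $t\in\R$, a solution is given by
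$$
v=\frac{|x|^2}{2}+t\,(2x_1-x_2)+\frac{4-5t^2}{8}\,,\qquad
m=\mathcal N\left(\begin{pmatrix}2t\\t\end{pmatrix},\begin{pmatrix}9&2\\2&1\end{pmatrix}\right).
$$
\end{rem}

\section{Singular limits}\label{sec:sing}

Fix $g$ as in Theorem~\ref{thm:local}. We obtain the second solution by bifurcation, with $\ell$ as parameter. The relevant linear problem makes sense for a larger class of coefficients, and this leaves room for taking limits.

A \emph{pair} $(L,G)$ on $\T^d$ consists of a uniformly elliptic operator $L=\Tr(\mathbf a(x)\D^2)+b(x)\cdot\nabla$ with smooth coefficients, and of a constant symmetric matrix $G\geq0$. Let $m$ be the invariant probability density of $L$, which is smooth and positive, and set
$$
\pi:=\frac1{g'(m)}\,,\qquad P\varphi:=\varphi-\frac{\int\pi\varphi}{\int\pi}\,.
$$
Given $h\in L^2$, we look for $(w,n,c)\in H^2\times L^2\times\R$ such that
\begin{equation}\label{eq:lin}
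-Lw+h+c=g'(m)\,n\,,\qquad L^*n+\Div(mG\nabla w)=0\,,\qquad\int w=\int n=0\,.
\end{equation}
The first equation and $\int n=0$ determine $c$ and give $n=\pi P(h-Lw)$. The second equation then becomes
\begin{equation}\label{eq:weak}
\int\pi\,(PLw)(PL\varphi)+\int m\,\nabla w^TG\nabla\varphi=\int\pi\,(Ph)\,L\varphi\qquad\forall\,\varphi\in H^2\,.
\end{equation}
Since $\int mL\varphi=0$, we have
\begin{equation}\label{eq:PL}
L\varphi=PL\varphi-\int m\,PL\varphi\,.
\end{equation}
Hence $\|\varphi\|_{H^2}\leq C\|L\varphi\|\leq C'\|PL\varphi\|$ if $\int\varphi=0$. By the Lax--Milgram lemma, \eqref{eq:lin} has a unique solution, and $K(L,G)h:=w$ defines a compact operator on $L^2$. By elliptic regularity it maps $H^j$ to $H^{j+2}$, so its generalized eigenfunctions with nonzero eigenvalue are smooth.

\begin{defn}
The pair $(L,G)$ is \emph{critical} if $K(L,G)$ has a simple positive eigenvalue.
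\end{defn}

\begin{rem}\label{rem:open}
If $G$ and the coefficients of $L$ vary continuously in $C^\infty$, then $m$ varies continuously in the uniform norm. So the bilinear forms in~\eqref{eq:weak}, and hence $K(L,G)$, vary continuously in norm. By {\it (F1)}, criticality survives small perturbations of this kind.
\end{rem}

By~\eqref{eq:weak}, an eigenfunction with positive eigenvalue satisfies $\int\pi\,(Pw)\,Lw>0$. This is impossible for logarithmic $g$, because $\pi$ is then a multiple of $m$. The next four propositions show that there is no other obstruction.

\begin{prop}\label{prop:bif}
Let $\nu,G$ be constant and positive definite, let $v\in C^\infty(\T^d)$, and assume that $(L_v,G)$ is critical. Then, for some $\ell>0$ and $f\in C^\infty(\T^d)$, system~\eqref{eq:mfg} with $V[m]=f+g(m)$ has two smooth solutions with different densities.
\end{prop}

\begin{prop}[Cheap control in one direction]\label{prop:cheap}
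Fix $L$ on $\T^2$, with coordinates $(x,y)$. As $\gamma\to+\infty$, $K(L,\diag(0,\gamma))$ converges in norm to an operator $K_\infty$. Here $W=K_\infty h$ is the unique zero mean $H^2$ function of $x$ alone such that
\begin{equation}\label{eq:Kinf}
\int_{\T^2}\pi\,(PLW)(PL\varphi)=\int_{\T^2}\pi\,(Ph)\,L\varphi\qquad\forall\,\varphi=\varphi(x)\in H^2(\T)\,.
\end{equation}
\end{prop}

\begin{prop}[State dependent noise]\label{prop:two}
If $g$ is not logarithmic, there is a critical pair on $\T^2$ with $G$ diagonal and positive definite, and
\begin{equation}\label{eq:form}
L=\Tr(\mathbf a\,\D^2)-G\nabla v\cdot\nabla\,,\qquad v\in C^\infty(\T^2)\,.
\end{equation}
\end{prop}

\begin{prop}[Strong noise in one direction]\label{prop:fast}
Let $(L,G)$ be a pair on $\T^2$ of the form~\eqref{eq:form}, with $G$ positive definite, and let $G_0=\diag(G,0)$. There exist $k_0>0$ and $v_\delta\in C^\infty(\T^3)$ such that the operators
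$$
L_\delta=k_0(\partial_x^2+\partial_y^2)+\delta^{-2}\partial_z^2-G_0\nabla v_\delta\cdot\nabla
$$
satisfy $K(L_\delta,G_0)\to K(L,G)\,\Pi$ in norm on $L^2(\T^3)$ as $\delta\to0^+$, where $\Pi$ is the average in $z$.
\end{prop}

\section{Technical proofs}\label{sec:proofs}

\n{\bf Proof of Proposition~\ref{prop:bif}.} Write $L=L_v$. For each $\ell>0$ put $f_\ell=\F(v)-g(m)$, so that $(v,m)$ is a solution. For $w,n$ of zero mean and $c\in\R$, with $n$ small, $(v+w+c/\ell,\,m+n)$ solves the same system if and only if
\begin{equation}\label{eq:nonlin}
\begin{array}{l}
-Lw+\ell w+c+\frac12|\nabla w|_G^2-g(m+n)+g(m)=0\,,\\[2pt]
L^*n+\Div\big((m+n)G\nabla w\big)=0\,.
\end{array}
\end{equation}
Let a subscript $0$ indicate zero mean. Near $\xi=0$, the left hand sides define a smooth function of $\ell$ and $\xi=(w,n,c)\in C_0^{2,1/2}\times C_0^{2,1/2}\times\R$, with values in $C^{0,1/2}\times C_0^{0,1/2}$. Its derivative at $\xi=0$ is $\xi\mapsto\mathcal D\xi+\ell\,(w,0)$, where
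$$
\mathcal D\xi=\big(-Lw+c-g'(m)n\,,\ L^*n+\Div(mG\nabla w)\big)\,.
$$
Without the compact term $g'(m)n$, the operator $\mathcal D$ is triangular and invertible by Schauder theory. Moreover, $\mathcal D$ is injective by uniqueness for~\eqref{eq:lin}. So $\mathcal D$ is invertible.

After composing with $\mathcal D^{-1}$, the derivative becomes $\Id-\ell T$, where $T\xi$ is the solution of~\eqref{eq:lin} whose datum $h$ is the first component of $\xi$. The operator $T$ is compact and block triangular, with diagonal blocks $K(L,G)$ and $0$. It therefore has a simple positive eigenvalue, and {\it (F3)} gives a small solution $\xi\neq0$ of~\eqref{eq:nonlin} for some $\ell>0$. This solution is smooth by elliptic regularity. If $n$ were zero, the maximum principle in the first equation would give $\ell w+c=0$, hence $\xi=0$.~~$\diamond$

\medskip

\n{\bf Proof of Proposition~\ref{prop:cheap}.} Problem~\eqref{eq:Kinf} is coercive, so $K_\infty$ is well defined and compact. Let $\gamma_j\to+\infty$ and $h_j\rightharpoonup h$ in $L^2$, and let $w_j$ be the corresponding solutions of~\eqref{eq:weak}. Taking $\varphi=w_j$ shows that $\|w_j\|_{H^2}$ and $\gamma_j\|\partial_yw_j\|^2$ are bounded. So every weak $H^2$ limit point of $w_j$ depends on $x$ only. For $\varphi=\varphi(x)$ the second integral in~\eqref{eq:weak} vanishes, and the limit point solves~\eqref{eq:Kinf}. Thus $w_j\to K_\infty h$ in $L^2$, and {\it (F2)} applies.~~$\diamond$

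\medskip

\n{\bf Proof of Proposition~\ref{prop:two}.} {\it Step 1. A family of generators.} Let $\av\cdot$ denote the integral in $y\in\T$. Since $sg'(s)$ is not constant, there is a smooth $m=m(y)>0$ with $\av m=1$ and $m\,g'(m)$ not constant. Then $\bar\pi:=\pi/\av\pi$ differs from $m$. By normalizing $1+\ve(m-\bar\pi)$, with $\ve>0$ small, we obtain a smooth $a_0(y)>0$ with
\begin{equation}\label{eq:theta}
\av{a_0m}=1\,,\qquad\theta:=\av{a_0\bar\pi}<1\,.
\end{equation}
This is the only place where we use that $g$ is not logarithmic.

Given a smooth $a(x,y)>0$, set
$$
L=a\,\partial_x^2+\partial_y^2+b_1(x)\,\partial_x+b_2(x,y)\,\partial_y\,,\qquad b_1:=\av{am}'\,.
$$
The equation $L^*m=0$ reads $\partial_y(b_2m)=m''+(\partial_x^2a-b_1')\,m$. Its right hand side has zero average in $y$, so it has a smooth periodic solution $b_2$. Adding to $b_2$ a function of $x$ divided by $m$, we also achieve $\av{b_2}=0$.

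We now choose $a$ so that $K_\infty$ has a simple positive eigenvalue. It suffices to study $K_\infty$ on the space $L_0^2(\T)$ of zero mean functions of $x$, which contains its range. On this space $Ph=h$. We may also replace $\pi$ with $\bar\pi$ in~\eqref{eq:Kinf}.

\smallskip

\n{\it Step 2. Concentration in $y$.} Let $\beta(x),\omega(x)$ be smooth and positive. Take smooth $s_j(y)\geq0$ with $\av{s_j}\to0$ and $\av{\bar\pi s_j^2}=j$, and put
$$
a=\beta(x)\,a_0(y)+\omega(x)\,s_j(y)\,.
$$
Then $b_1=\beta'+\omega'\av{s_jm}\to\beta'$ and $\av{a\bar\pi}\to\theta\beta$ uniformly. The two sides of~\eqref{eq:Kinf} are, respectively,
$$
j\int_\T\omega^2W''\varphi''+O(1)\|W\|_{H^2}\|\varphi\|_{H^2}\,,\qquad
\int_\T h\,(\theta\beta\varphi''+\beta'\varphi')+o(1)\|h\|\,\|\varphi\|_{H^2}\,.
$$
Therefore $jK_\infty$ converges in norm on $L_0^2(\T)$ to the operator $K_\omega\colon h\mapsto W$ defined by $\int\omega^2W''\varphi''=\int h\,(\theta\beta\varphi''+\beta'\varphi')$. Explicitly,
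$$
W''=\omega^{-2}(F_h+C)\,,\qquad F_h(x):=\theta\beta(x)h(x)-\int_0^x\Big(\beta'h-\int_\T\beta'h\Big)\,,
$$
where the constant $C$ is fixed by $\int W''=0$. The range of $K_\omega$ lies in $H^2$. So its nonzero eigenvalues and their multiplicities do not change if we restrict it to the zero mean functions in $H^1(\T)$.

\smallskip

\n{\it Step 3. Concentration in $x$.} Choose $\omega_i$ such that $\omega_i^{-2}$ converges weakly to the sum of Dirac masses $\delta_0+\delta_{1/2}$. Let $\tau(x)=\frac14-|x|$ for $|x|\leq\frac12$, so that $\int\tau=0$ and $\tau''=2(\delta_{1/2}-\delta_0)$.

If $h_i\rightharpoonup h$ in $H^1(\T)$, then $F_{h_i}\to F_h$ uniformly. Hence $(K_{\omega_i}h_i)''$ is bounded in $L^1$ and converges weakly, as a measure, to $\frac12\big(F_h(\frac12)-F_h(0)\big)(\delta_{1/2}-\delta_0)$. Since $BV(\T)$ is compactly embedded in $L^2(\T)$, fact {\it (F2)} shows that $K_{\omega_i}$ converges in norm on $H^1$ to the rank one operator
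$$
h\mapsto\tfrac14\big(F_h(\tfrac12)-F_h(0)\big)\,\tau\,.
$$
Take $\beta$ even. Then $\int_\T\beta'\tau=0$, and an integration by parts gives
$$
F_\tau(\tfrac12)-F_\tau(0)=(1-\theta)\,\frac{\beta(0)+\beta(1/2)}{4}-\int_0^{1/2}\beta\,dx\,.
$$
By~\eqref{eq:theta}, this is positive if $\beta(0)=1$ and $\int\beta$ is small. For such a $\beta$, the rank one operator has a simple positive eigenvalue.

\smallskip

\n{\it Step 4. Conclusion.} Using {\it (F1)} three times, we fix $\omega=\omega_i$ with $i$ large, then $j$ large, and then, by Proposition~\ref{prop:cheap}, $\gamma$ so large that $(L,\diag(0,\gamma))$ is critical. Write $b_1=-U'(x)$ and $b_2=-\partial_yu$ with $U,u$ smooth and periodic, which is possible because $\av{b_2}=0$. For $G=\diag(\ve,\gamma)$ and $v=U/\ve+u/\gamma$ we have
$$
-G\nabla v=\big(b_1-\ve\gamma^{-1}\partial_xu\,,\ b_2\big)\,.
$$
By Remark~\ref{rem:open}, the pair~\eqref{eq:form} with $\mathbf a=\diag(a,1)$ is critical for small $\ve>0$.~~$\diamond$

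\medskip

\n{\bf Proof of Proposition~\ref{prop:fast}.} In this proof $\nabla$, $\Div$ and $\Delta$ act on $(x,y)$ only, $\delta\leq1$, and constants do not depend on $\delta$.

\smallskip

\n{\it Step 1. Construction.} Choose $k_0>0$ with $\mathbf a-k_0\Id_2$ positive definite. Applying {\it (F4)} to $G^{-1}(\mathbf a-k_0\Id_2)G^{-1}$, we find vector fields $X_j=G\nabla u_j$ with $\sum_jX_jX_j^T=\mathbf a-k_0\Id_2$. Since $G$ is constant, $\sum_j(X_j\cdot\nabla)X_j=G\nabla e$ with $e=\frac12\sum_j|\nabla u_j|_G^2$. Hence
$$
L=\sum_j(X_j\cdot\nabla)^2+L_0\,,\qquad L_0:=k_0\Delta-G\nabla(v+e)\cdot\nabla\,.
$$
Let $\psi_1,\ldots,\psi_q$ be smooth zero mean functions of $z$, orthonormal in $L^2(\T)$. Set
$$
v_\delta=v+e-\delta^{-1}\sum_j\psi_j'(z)\,u_j\,,\qquad Y=\sum_j\psi_j(z)X_j\,.
$$
Then $L_\delta=\delta^{-2}\partial_z^2+\delta^{-1}\partial_zY\cdot\nabla+L_0$.

\smallskip

\n{\it Step 2. Test functions.} Given $\varphi\in C^\infty(\T^2)$, choose a smooth periodic $\varphi_1$ with $\partial_z\varphi_1=-Y\cdot\nabla\varphi$. Integrating by parts in $z$, we get $\Pi(\partial_zY\cdot\nabla\varphi_1)=\sum_j(X_j\cdot\nabla)^2\varphi$. So there is a smooth periodic $\varphi_2$ with $\partial_z^2\varphi_2+\partial_zY\cdot\nabla\varphi_1+L_0\varphi=L\varphi$. We put $\varphi_\delta=\varphi+\delta\varphi_1+\delta^2\varphi_2$. The same construction, with each operator replaced by its adjoint, gives functions $\varphi_\delta^*$. Then
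\begin{equation}\label{eq:test}
\varphi_\delta,\ \varphi_\delta^*\to\varphi\ \mbox{ in }C^1\,,\qquad L_\delta\varphi_\delta\to L\varphi\,,\quad L_\delta^*\varphi_\delta^*\to L^*\varphi\ \mbox{ uniformly.}
\end{equation}

\n{\it Step 3. Invariant densities.} Let $[\varphi]^2:=\|\nabla\varphi\|^2+\delta^{-2}\|\partial_z\varphi\|^2$. For smooth $\chi$, an integration by parts in $z$ gives
\begin{equation}\label{eq:osc}
\Big|\delta^{-1}\int\partial_z\chi\;\varphi\,\psi\Big|\leq\|\chi\|_\infty\big([\varphi]\,\|\psi\|+\|\varphi\|\,[\psi]\big)\,.
\end{equation}
Since $\int\varphi\,\partial_zY\cdot\nabla\varphi=-\frac12\int\partial_z(\Div\,Y)\,\varphi^2$, it follows that
\begin{equation}\label{eq:gar}
[\varphi]^2\leq C\Big|\int\varphi\,L_\delta\varphi\Big|+C\|\varphi\|^2\qquad\forall\,\varphi\in H^2(\T^3)\,.
\end{equation}
Let $m_\delta$ be the invariant density of $L_\delta$. By~\eqref{eq:gar}, $[m_\delta]\leq C\|m_\delta\|$. Also, $\|m_\delta\|\leq\ve[m_\delta]+C_\ve\|m_\delta\|_{L^1}$ for every $\ve>0$. So $\|m_\delta\|$ and $[m_\delta]$ are bounded.

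Let $\partial^\alpha$ be a derivative in $(x,y)$. The second order part of $L_\delta^*$ has constant coefficients, so
$$
L_\delta^*\partial^\alpha m_\delta=\sum_{|\alpha'|\leq|\alpha|}\big(\delta^{-1}\partial_z\chi_{\alpha\alpha'}+\tilde\chi_{\alpha\alpha'}\big)\,\partial^{\alpha'}m_\delta
$$
for smooth functions $\chi_{\alpha\alpha'},\tilde\chi_{\alpha\alpha'}$ independent of $\delta$. From~\eqref{eq:osc}, \eqref{eq:gar} and Young's inequality we obtain
$$
\sum_{|\alpha|\leq j}[\partial^\alpha m_\delta]^2\leq C_j\sum_{|\alpha|\leq j}\|\partial^\alpha m_\delta\|^2\,,
$$
and both sides are bounded by induction on $j$. In particular $m_\delta$ is bounded in $H^1(\T;H^2(\T^2))$, which is compactly embedded in $C(\T^3)$, and $\|\partial_zm_\delta\|\to0$. By~\eqref{eq:test}, every uniform limit point is an invariant density of $L$. Hence $m_\delta\to m$ and $g'(m_\delta)\to g'(m)$ uniformly.

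\smallskip

\n{\it Step 4. The limit.} Let $h_\delta\rightharpoonup h$ in $L^2(\T^3)$ along a sequence $\delta\to0^+$, and let $(w_\delta,n_\delta,c_\delta)$ solve~\eqref{eq:lin} for $(L_\delta,G_0)$ and $h_\delta$. Taking $\varphi=w_\delta$ in~\eqref{eq:weak} and using~\eqref{eq:PL}, we see that $\|L_\delta w_\delta\|$ and $\|\nabla w_\delta\|$ are bounded. So are $\|n_\delta\|$ and $c_\delta$. By~\eqref{eq:gar} and Poincar\'e's inequality,
$$
[w_\delta]^2\leq C\big(1+\|w_\delta\|^2\big)\leq C'\big(1+\delta^2[w_\delta]^2\big)\,,
$$
so $[w_\delta]$ is bounded for small $\delta$. Along a subsequence, $n_\delta\rightharpoonup n$ in $L^2$, $c_\delta\to c$, and $w_\delta\to w$ weakly in $H^1$ and strongly in $L^2$, with $w$ independent of $z$.

Test the first equation in~\eqref{eq:lin} with $\varphi_\delta^*$ and the second with $\varphi_\delta$. By~\eqref{eq:test}, the triple $(w,\Pi n,c)$ solves~\eqref{eq:lin} for $(L,G)$ and $\Pi h$ in the sense of distributions, and $w\in H^2$ by elliptic regularity. Thus $w=K(L,G)\Pi h$, the whole sequence $w_\delta$ converges, and {\it (F2)} applies.~~$\diamond$

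\medskip

\n{\bf Proof of Theorem~\ref{thm:local}.} {\it Step 1. Part (a).} Let $(v_i,m_i)$, $i=1,2$, be solutions, and set
$$
z=\frac{\ell\,(v_1-v_2)}{\kappa}\,,\qquad\eta=\log\frac{m_1}{m_2}\,.
$$
Since $\kappa\eta=\F(v_1)-\F(v_2)$, the function $\eta$ has at most quadratic growth, and~\eqref{eq:diff} gives
$$
L_{v_1}z\leq\ell\,(z-\eta)\leq L_{v_2}z\,.
$$
Integrating the first inequality against $m_1=e^\eta m_2$, we get
\begin{equation}\label{eq:log1}
\int e^\eta(z-\eta)\,m_2\geq0\,.
\end{equation}
Let $\Phi_j(s)=j\log(1+e^s/j)$. The functions $\Phi_j'$ and $\Phi_j''$ are positive and bounded, and they increase to $e^s$ as $j\to\infty$. In particular $\Phi_j(z)\in\mathcal C$, so~\eqref{eq:inv} and the second inequality give
$$
0=\int L_{v_2}\big(\Phi_j(z)\big)\,m_2\geq\int\Big(\ell\,\Phi_j'(z)(z-\eta)+\Phi_j''(z)|\nabla z|_\nu^2\Big)m_2\,.
$$
The last integrand is at least $-\ell e^z(\eta-z)^+m_2\geq-\ell m_1$. We apply Fatou's lemma and subtract $\ell$ times~\eqref{eq:log1}:
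$$
\int\Big(\ell\,(e^z-e^\eta)(z-\eta)+e^z|\nabla z|_\nu^2\Big)m_2\leq0\,.
$$
Thus $z=\eta$ is a constant, which is zero because $m_1$ and $m_2$ have the same mass.

\smallskip

\n{\it Step 2. Part (b).} Let $(L,G)$ be given by Proposition~\ref{prop:two}. The operators $K(L,G)\Pi$ and $K(L,G)$ have the same nonzero eigenvalues, with the same multiplicities. By Proposition~\ref{prop:fast} and {\it (F1)}, the pair $(L_\delta,G_0)$ is critical for some $\delta>0$.

Keep $v_\delta$ fixed. By Remark~\ref{rem:open}, we can perturb the diagonal entries of $\diag(k_0,k_0,\delta^{-2})$ and of $G_0$ into squares $\nu_i,G_i$ of positive rationals, and keep the pair critical. Proposition~\ref{prop:bif} then gives two solutions on $\T^3$, for some $f$ and some discount $\ell'>0$.

Two scalings complete the proof. First, for positive integers $N_i$, composing $v,m,f$ with $x\mapsto(N_1x_1,N_2x_2,N_3x_3)$ gives solutions for the entries $\nu_i/N_i^2$ and $G_i/N_i^2$. We choose the $N_i$ so that either the new $\nu$ or the new $G$ is a multiple of the identity. Second, if $(v,m)$ is a solution for $(\nu,G,\ell',f)$, then $(v/t,m)$ is a solution for $(t\nu,t^2G,t\ell',f)$, and we take $t=\ell/\ell'$. For $d>3$, we extend the diagonal matrices and regard all functions as independent of $x_4,\ldots,x_d$.~~$\diamond$

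\medskip

\n{\bf Proof of Theorem~\ref{thm:nonlocal}.} {\it Step 1. Part (a).} Under {\bf (H3$^*$)}, the function $u=\exp\big(-\kappa(v-\frac12x^TRAx)\big)$ satisfies $\nu\nabla u=b_vu$, hence $L_v^*u=0$. By Proposition~\ref{prop:liou}, for two solutions the function $\kappa(v_1-v_2)+\log(m_1/m_2)$ is constant. So both terms on the right hand side of~\eqref{eq:LL} are nonpositive, and monotonicity forces $v_1-v_2$ to be constant. Then $m_1=m_2$, and~\eqref{eq:diff} gives $v_1=v_2$.

\smallskip

\n{\it Step 2. A class of feedbacks.} From now on $\Omega=\R^d$ and {\bf (H3$^*$)} fails, so $d\geq2$. Let $v_0=\frac\lambda2x^TRx+\frac\lambda\ell\Tr(\nu R)$. We take $\lambda$ so large that the quadratic form $\F(v_0)$ is positive definite and $L_{v_0}|x|^2\leq C-|x|^2$. Let $\mathcal V=v_0+C_c^\infty(\R^d)$. By Khasminskii's Lyapunov criterion~\cite{Khas}, each $L_v$ with $v\in\mathcal V$ has a smooth admissible invariant density $m_v$. It is unique by Proposition~\ref{prop:liou}.

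Given a finite set $Z$, fix $x_0\notin Z$ and put $u_v=m_v/m_v(x_0)$. We need the following stability property.
\begin{description}
\item{\it (S)} If $v_j,v\in\mathcal V$ and $v_j\to v$ in $C^1_{loc}(\R^d\setminus Z)$, then $u_{v_j}\to u_v$ locally uniformly in $\R^d\setminus Z$. If moreover the $\nabla v_j$ are uniformly bounded near $Z$, the convergence is locally uniform in $\R^d$.
\end{description}
Indeed, positive solutions of $\Div(\nu\nabla u-bu)=0$ obey interior Harnack and H\"older estimates which depend on $b$ only through local bounds on $|b|$ \cite[Theorems~8.20 and~8.24]{GT}. So $(u_{v_j})$ is precompact in the stated topology. Its limit points are positive, solve $L_v^*u=0$ outside $Z$, and are smooth there. They equal $u_v$ by Proposition~\ref{prop:liou}.

\smallskip

\n{\it Step 3. Use of the failure of {\bf (H3$^*$)}.} We claim that there are $v\in\mathcal V$, $w\in C_c^\infty(\R^d)$ and points $x_1,x_2$ with
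\begin{equation}\label{eq:claim}
w(x_1)=w(x_2)\,,\qquad\frac{m_{v+w}}{m_v}(x_1)>\frac{m_{v+w}}{m_v}(x_2)\,.
\end{equation}
Suppose not, so that $m_{v+w}/m_v$ is always constant on each level set of $w$. Let $m=m_{v_0}$, let $B$ be the closed unit ball, and let $w_0\in C_c^\infty$ coincide on $B$ with the first coordinate. Then $m_{v_0+w_0}=\Theta(w_0)\,m$ on $B$, for a smooth positive function $\Theta$ on $[-1,1]$.

Take any $w\in C_c^\infty$ equal to $w_0$ on $B$. The ratio $m_{v_0+w}/m_{v_0+w_0}$ is constant on $B$. Hence $m_{v_0+w}$ is a multiple of $\Theta(w)\,m$ on $B$, and therefore on all of $\{|w|<1\}$. In terms of the divergence free field $J=m\,b_{v_0}-\nu\nabla m$, its equation on this set reads
$$
\Div\Big(m\,\big(\Theta'(w)\,\nu+\Theta(w)\,G\big)\nabla w\Big)=\Theta'(w)\,J\cdot\nabla w\,.
$$
At a point outside $B$ we can prescribe $w=s\in(-1,1)$, $\nabla w=0$ and an arbitrary Hessian. This gives $\Theta'(s)\nu+\Theta(s)G=0$ for all such $s$. So $G=\kappa\nu$ for some $\kappa>0$, $\Theta'$ never vanishes, and the left hand side is identically zero. Prescribing now an arbitrary gradient, we get $J=0$ outside $B$. There $\nabla\log m=\nu^{-1}b_{v_0}=\kappa(RAx-\nabla v_0)$, so $RA$ is symmetric. Thus {\bf (H3$^*$)} holds, a contradiction, and~\eqref{eq:claim} is proved.

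Set $Z=\{x_1,x_2\}$ and replace $w$ with
$$
w+\zeta(j|x-x_1|)\big(w(x_1)+j^{-1}-w\big)+\zeta(j|x-x_2|)\big(w(x_2)-w\big)\,.
$$
These functions have uniformly bounded gradients. By {\it (S)}, the inequality in~\eqref{eq:claim} persists for large $j$. We can thus assume that $w$ is constant on each of two disjoint closed balls $B_i$, with center $x_i$ and radius $\rho$, and that
\begin{equation}\label{eq:order}
w(x_1)>w(x_2)\,,\qquad\min_{B_1}\frac{u_{v+w}}{u_v}>\max_{B_2}\frac{u_{v+w}}{u_v}\,.
\end{equation}

\n{\it Step 4. Two small traps.} For $0<\ve<\rho/2$ and $t\geq0$, let
$$
\psi=-\sum_{i=1}^2\zeta(|x-x_i|/\ve)\,,\qquad u=u_{v+t\psi}\,,\qquad\tilde u=u_{v+w+t\psi}\,.
$$
Apply {\it (S)} along sequences $\ve_j\to0$ with arbitrary $t_j$. It shows that, as $\ve\to0$, we have $u\to u_v$ and $\tilde u\to u_{v+w}$ on compact subsets of $\R^d\setminus Z$, \emph{uniformly in $t$}.

Choose $\varrho$ such that $\{|x|<\varrho\}$ contains $B_1$, $B_2$ and the supports of $v-v_0$ and $w$, and such that $L_{v_0}|x|^2\leq-1$ for $|x|\geq\varrho$. We fix $\ve$ so small that, for all $t$,
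$$
c\leq u,\tilde u\leq C\ \mbox{ on }\{|x|\leq2\varrho\}\setminus\mathrm{int}(B_1\cup B_2)\,,\qquad
\min_{\partial B_1}\frac{\tilde u}{u}-\max_{\partial B_2}\frac{\tilde u}{u}\geq c\,.
$$
Here and below $c,C>0$ do not depend on $t$. Using~\eqref{eq:inv} with $\varphi=(1-\zeta(|x|/\varrho))|x|^2$, we bound the integrals of $u$ and $\tilde u$ over $\{|x|\geq2\varrho\}$, and so
\begin{equation}\label{eq:out}
\int_{\R^d\setminus(B_1\cup B_2)}(u+\tilde u)\leq C\,.
\end{equation}
In $B_i$ the functions $u$ and $\tilde u$ solve the same equation. By~\eqref{eq:ratio}, their ratio obeys the maximum principle there. Hence $M_i=\int_{B_i}u$ and $\tilde M_i=\int_{B_i}\tilde u$ satisfy
\begin{equation}\label{eq:mass}
\tilde M_i\leq CM_i\,,\qquad\tilde M_1M_2-\tilde M_2M_1\geq c\,M_1M_2\,.
\end{equation}

We now show that $M_i\to+\infty$ as $t\to+\infty$. Write $\xi=x-x_i$. Given $\delta>0$, let $\varphi$ be the radial function on $B_i$ which vanishes on $\partial B_i$ and has $\nabla\varphi=F(|\xi|)\,\xi$. Here $F$ is smooth and positive, $F=\delta$ on $[0,5\ve/4]$, and $F(s)=s^{-p}$ on $[7\ve/4,\rho]$. Then
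$$
L_{v+t\psi}\varphi=F\,(\Tr\,\nu+b_v\cdot\xi)+F'\,\frac{|\xi|_\nu^2}{|\xi|}-tF\,|\nabla\psi|\,\frac{|\xi|_G^2}{|\xi|}\,.
$$
For $|\xi|\leq5\ve/4$ this is at most $C\delta$. For $|\xi|\geq7\ve/4$ it is negative, once $p$ is large (independently of $\delta$ and $t$). In the remaining annulus $|\nabla\psi|$ has a positive minimum, so it is negative for large $t$. For such $t$, Green's formula gives
$$
C\delta\,M_i\geq\int_{B_i}u\,L_{v+t\psi}\varphi=\rho^{-p-1}\int_{\partial B_i}u\,|\xi|_\nu^2\geq c\,,
$$
with $c,C$ independent of $\delta$. As $\delta$ is arbitrary, $M_i\to+\infty$.

\smallskip

\n{\it Step 5. The coupling.} Let $M=\int u$ and $\tilde M=\int\tilde u$, and set
$$
(v_1,m_1)=(v+w+t\psi,\ \tilde u/\tilde M)\,,\qquad(v_2,m_2)=(v+t\psi,\ u/M)\,.
$$
Let $\Gamma$ be the common value of the two sides of~\eqref{eq:LL}. Then
$$
M\tilde M\,\Gamma=\ell\iint\big(w(x)-w(y)\big)\,\tilde u(x)\,u(y)\,dx\,dy-\frac12\int|\nabla w|_G^2\,(M\tilde u+\tilde Mu)\,.
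$$
In the double integral, the sets $B_i\times B_i$ contribute nothing. The sets $B_1\times B_2$ and $B_2\times B_1$ together contribute $(w(x_1)-w(x_2))(\tilde M_1M_2-\tilde M_2M_1)$. Moreover $\nabla w=0$ on $B_1\cup B_2$. By~\eqref{eq:order}--\eqref{eq:mass},
$$
M\tilde M\,\Gamma\geq c\,M_1M_2-C\,(M_1+M_2+1)\,.
$$
We fix $t$ so large that $\Gamma>0$, and define
$$
\phi=\frac{\F(v_1)-\F(v_2)}{\sqrt\Gamma}\in C_c^\infty(\R^d)\,,\qquad f=\F(v_2)-\phi\int\phi\,m_2\,.
$$
Then $f=\F(v_0)$ outside a compact set, and $\int\phi\,(m_1-m_2)=\sqrt\Gamma$. So $m_1\neq m_2$, and the coupling~\eqref{eq:rank1} satisfies $V[m_i]=\F(v_i)$ for $i=1,2$.

\smallskip

\n{\it Step 6. Nash equilibria.} Let $(v,m)$ be one of the two solutions, and suppose that all players but one use $G\nabla v$. The remaining player faces the state cost $V[m]=\F(v)$. For any of his strategies, It\^o's formula gives
\begin{multline*}
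\E\int_0^Te^{-\ell t}\Big(\tfrac12|\alpha_t|_R^2+\F(v)(X_t)\Big)dt\\
=v(X_0)-e^{-\ell T}\,\E\,v(X_T)+\frac12\,\E\int_0^Te^{-\ell t}|\alpha_t-G\nabla v(X_t)|_R^2\,dt\,.
\end{multline*}
Since $v$ is bounded below, the feedback $G\nabla v$ has finite cost. Since $\F(v)\geq c|x|^2-C$, every strategy of finite cost satisfies $e^{-\ell T}\E\,v(X_T)\to0$ along a sequence $T\to+\infty$. So its cost is at least $v(X_0)$, with equality for $G\nabla v$.~~$\diamond$

\section{Extensions and open problems}\label{sec:open}

\subsection{Ergodic costs and long time behavior}

The multiplicity found here is caused by the discount alone. If $\ell v$ is replaced by an ergodic constant, the first term on the right of~\eqref{eq:LL} disappears, and the same matrices and couplings admit at most one equilibrium density.

Each solution of~\eqref{eq:mfg} is also a solution, constant in time, of the evolutive discounted system with initial datum $m$. So in our examples no single density attracts all equilibria, although the coupling in Theorem~\ref{thm:local}{\it (b)} is the derivative of a strictly convex functional.

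\subsection{Low dimensions and prescribed matrices}

The proof of Theorem~\ref{thm:local}{\it (b)} uses a third variable to produce a state dependent diffusion from constant matrices. We do not know whether the statement holds on $\T^2$, and we have not proved its analogue on $\R^d$. It is false for $d=1$, where {\bf (H3)} is automatic. Also, our matrices depend on $g$ and $\ell$, and they come from limits of strong anisotropy. It remains open which local couplings give uniqueness for a \emph{prescribed} triple $(A,\nu,R)$ violating {\bf (H3$^*$)}.

\subsection{Comparison with previous works}\label{sec:compare}

Theorem~\ref{thm:nonlocal}{\it (a)} is essentially known. It is stated for quadratic couplings in~\cite{Priuli}, and our proof adapts to $\R^d$ the argument through the Gibbs formula given in~\cite[Proposition~3.2]{Hofer}. The new part of that theorem is the converse. There is no conflict with~\cite{CP,CiP}, where the discount is small in terms of the other data, since our examples depend on $\ell$. The logarithmic coupling was used by Gu\'eant~\cite{Gueant} to obtain explicit Gaussian solutions of a discounted game. In finite dimensional growth models, multiple steady states under concavity and discounting go back to Kurz~\cite{Kurz}.

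Proposition~\ref{prop:fast} is an instance of Taylor dispersion~\cite{Taylor}, proved with perturbed test functions in the manner of~\cite{Evans}. Nash's theorem was used by Tao~\cite{Tao}, in a different setting, to simulate general dynamics by means of a potential. The last step in the proof of Theorem~\ref{thm:nonlocal} is the usual verification argument, as in~\cite{Priuli}.

\end{document}
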